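\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Classifier Anonymization Yields Point-Like Features\\ for Multi-Layered Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study concerns Feature-extractor Optimization through Classifier Anonymization (FOCA), which trains a feature extractor against weak classifiers fitted to small random batches. Sato et al.\ proved that every class shrinks to a point for two classes, squared error and a linear classifier, and left multi-layered classifiers open. We prove the multi-layered case for an expressive feature extractor. With one sample per class in each batch, the property holds for any depth, any number of classes and any non-constant differentiable loss, as soon as the loss cannot be lowered by copying a feature within a class. Exactly optimized weak classifiers need a non-degeneracy condition, and Gibbs-sampled ones need none. The statement for exact classifiers fails for every larger batch size. For linear classifiers we also remove the optimality assumption: with any batch size and from any initialization, the FOCA iteration on bounded features drives the within-class variance to zero, at rate $O(1/T)$ when all features are updated at each step.
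\end{abstract}

\section{Introduction}

A feature extractor that is trained together with one classifier can come to depend on that classifier \cite{yosinski}. Sato et al.\ \cite{sato19} proposed FOCA to remove this dependence. At each step a new weak classifier is fitted to a small batch, and only the feature extractor is kept. Their Proposition~3.2 says that optimal features are \emph{point-like}: all samples of a class receive the same feature. It requires two classes, squared error, a linear classifier and one sample per class in a batch. They observed the same behavior with a multi-layered classifier, and reported that they could not prove it. Their later studies concern test accuracy \cite{sato21} and flatness \cite{sato22}. We know of no extension of the proposition.

Point-like features have since been studied as a part of neural collapse \cite{papyan}, usually by treating the features as free variables \cite{mixon,fang}. For nonlinear classifiers, collapse at global optima was proved for two layers \cite{tirer} and for two classes at any depth \cite{sukenik23}. The closest result is that of S\'uken\'ik et al.\ \cite{sukenik24}. For deep ReLU classifiers with many classes they obtain exact collapse in the last layer, and approximate collapse in earlier layers after smoothing the activation. These three works use squared error, penalize the feature norms, and minimize one joint objective. They do not apply to FOCA, in which the classifier minimizes one function and the features minimize another.

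The same two-level structure appears in few-shot learning. Goldblum et al.\ \cite{goldblum} measured tighter classes after such training, and proved that tight classes give good one-shot accuracy. Cao et al.\ \cite{cao} related the number of shots to the within-class variance for nearest-mean classifiers. We need the opposite implication, from training to tight classes.

We ask two questions.
a) \textit{Are optimal FOCA features point-like when the classifier is a multi-layered network?}
b) \textit{Does the FOCA iteration reach such features, and what role does the batch size play?}

For the first question, Theorem~\ref{thm:main} gives a positive answer for any depth, any number of classes and general losses (Section~\ref{sec:main}). It uses no feature penalty, and its optimality assumption is much weaker than global minimality. The main step is an exchange identity. If two samples of a class have different features, then copying the first onto the second, or the second onto the first, strictly lowers the loss. Proposition~\ref{prop:approx} bounds the variance of nearly optimal features.

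For the second question, Theorem~\ref{thm:alg} proves convergence for linear classifiers, with any number of classes and any batch size (Section~\ref{sec:alg}). It contains the collapse statement of \cite{sato19} as a special case, and an example shows that it can fail with one hidden unit. Section~\ref{sec:batch} treats global minimizers for larger batches.

\section{Optimization Problem of Classifier Anonymization}

In this section we review FOCA and then specify what optimality of the features means.

\subsection{FOCA: a Review}

There are $n$ samples in $K\ge2$ classes. Class $c$ has $n_c$ samples, weight $\pi_c=n_c/n$ and target $t_c$. The feature extractor enters only through the features $f_i\in\R^d$ of the samples, so we identify it with the list $\phi=(f_1,\dots,f_n)$. Let $V_c$ be the mean squared distance of the class-$c$ features from their mean. The list is point-like if $V_c=0$ for every $c$. All norms are Euclidean or Frobenius norms.

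The classifier has $D\ge1$ weight layers of arbitrary widths and a coordinate-wise activation $\sigma$:
\[
h_0=f,\qquad z_l=W_lh_{l-1}+\beta_l,\qquad h_l=\sigma(z_l),\qquad C_\theta(f)=z_D .
\]
For a loss $L\ge0$ we write $\ell_c(\theta,f)=L(C_\theta(f),t_c)$. As in Algorithm~1 of \cite{sato19}, a batch $b$ consists of $k$ independent uniform draws from each class. Its objective is
\begin{equation}
Q_b(\theta)=\frac1k\sum_{(f,c)\in b}\ell_c(\theta,f)+R(\theta),\qquad
R(\theta)=\lambda\sum_l\|W_l\|^2+\lambda_0\sum_l\|\beta_l\|^2,
\end{equation}
where $\lambda>0$ and $\lambda_0\ge0$. A weak classifier is drawn from a distribution $P_b$ that depends only on the multiset of labeled features in $b$. We consider two kinds.

\textbf{Exact weak classifiers.} $Q_b$ is assumed to attain its minimum, and $P_b$ is any distribution on its minimizers. This is the choice in \cite{sato19}.

\textbf{Gibbs weak classifiers.} Here $\lambda_0>0$, and $P_b$ has density proportional to $\exp(-Q_b/\tau)$ for some $\tau>0$. This is the usual idealization of noisy training.

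Let $\Theta_\phi$ be the law of $\theta\sim P_b$ for a random batch $b$. For a sample $i$ of class $c$, put
\begin{equation}
\Psi_c(f;\phi)=\E_{\theta\sim\Theta_\phi}\ell_c(\theta,f),\qquad
J_i(\phi)=\Psi_c(f_i;\phi),\qquad J(\phi)=\frac1n\sum_iJ_i(\phi).
\end{equation}
These expectations are assumed to be finite. FOCA is the problem of minimizing $J$.

\subsection{Two Notions of Optimality}

The proposition in \cite{sato19} assumes that $\phi$ minimizes all the $J_i$ at once. We use a weaker assumption. For $i,j$ in the same class, let $\phi^{i\leftarrow j}$ be the list in which $f_i$ is overwritten by $f_j$. We call $\phi$ \emph{copy-stable} if at least one of the following holds:
\begin{align}
J(\phi^{i\leftarrow j})&\ge J(\phi)&&\text{for all $i,j$ in a common class},\label{eq:s1}\\
J_i(\phi^{i\leftarrow j})&\ge J_i(\phi)&&\text{for all $i,j$ in a common class}.\label{eq:s2}
\end{align}
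If the extractor can realize these copies, every minimizer of $J$ is copy-stable, and so is every simultaneous minimizer of the $J_i$. Point-like lists are trivially copy-stable.

The proof and the algorithm in \cite{sato19} differentiate with $\Theta_\phi$ held fixed. This gives a second notion, the \emph{frozen} condition
\begin{equation}
\nabla_f\Psi_c(f_i;\phi)=0\quad\text{for every class $c$ and every sample $i$ in it}.\label{eq:frozen}
\end{equation}
We study copy-stability in Section~\ref{sec:main} and frozen gradients in Section~\ref{sec:alg}.

\section{Mathematical Property}\label{sec:main}

We begin with three lemmas, valid for every $k$, and then state the conditions and the theorem. The first lemma says that an optimal classifier notices when a member of its batch is moved. Comparing two problems that share their optimal weights is an idea used for the last layer in \cite{sukenik24}.

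\begin{lemma}\label{lem:two}
Let $\theta$ minimize $Q_b$, and let $b'$ be $b$ with one class-$c$ member $f$ replaced by $f'$. Fix a layer $l$. Suppose that at $\theta$ the loss of each member of $b$ is differentiable with respect to its $z_l$, and let $g$ be this gradient for the member $f$.
\begin{enumerate}
\item[(a)] If $g\ne0$ and $\theta$ also minimizes $Q_{b'}$, then $h_{l-1}(f)=h_{l-1}(f')$.
\item[(b)] Let $l=1$ and $\lambda_0=0$, and let the features in $b$ and $b'$ have diameter at most $\Delta$. Suppose that, with the later layers fixed at $\theta$, the loss of each class has an $H$-Lipschitz gradient in $z_1$. Then
\[
Q_{b'}(\theta)-\min Q_{b'}\ge\frac{\|g\|^2\|f-f'\|^2}{k^2A},\qquad A=4\lambda+2HK\Delta^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=h_{l-1}(f)$, $h'=h_{l-1}(f')$ and $\delta=\|h-h'\|$. We may assume $\delta>0$. Put $u=(h-h')/\delta$, and define $\theta_s$ by replacing $(W_l,\beta_l)$ with
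\[
\bigl(W_l+s\,gu^\top,\ \beta_l-s\,(u^\top h')\,g\bigr).
\]
For a sample whose input to layer $l$ is $\tilde h$, this shifts $z_l$ by $s\,u^\top(\tilde h-h')\,g$. The shift is $0$ for $f'$ and $s\delta g$ for $f$. Hence
\[
Q_{b'}(\theta_s)=Q_b(\theta_s)+\tfrac1k\bigl[\ell_c(\theta,f')-\ell_c(\theta_s,f)\bigr].
\]
The term $Q_b(\theta_s)$ is differentiable and minimal at $s=0$. So $Q_{b'}(\theta_s)$ has derivative $-\delta\|g\|^2/k$ there, which proves (a). In (b), the batch has $kK$ members and each shift has length at most $|s|\Delta\|g\|$. Therefore
\[
Q_{b'}(\theta_s)\le Q_{b'}(\theta)-s\delta\|g\|^2/k+s^2\|g\|^2\bigl(\lambda+HK\Delta^2/2\bigr).
\]
Take $s=2\delta/(kA)$.
\end{proof}

The second lemma bounds the generalization gap of a weak classifier from below. Its first part is the replace-one argument of stability theory \cite{bousquet}.

\begin{lemma}\label{lem:gap}
Let $\theta$ be an exact weak classifier for a random batch $b$, and let $f$ be the first class-$c$ member of $b$. Let $b'$ be obtained by replacing $f$ with an independent draw $f'$ from class $c$. Then
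\begin{equation}
\E[\ell_c(\theta,f')-\ell_c(\theta,f)]=k\,\E[Q_{b'}(\theta)-\min Q_{b'}]\ge0.\label{eq:gap}
\end{equation}
If the assumptions of Lemma~\ref{lem:two}(b) hold almost surely, this quantity is at least $G_cV_c/(kA)$, where $G_c=\E\|g\|^2$.
\end{lemma}
\begin{proof}
The left side equals $k\,\E[Q_{b'}(\theta)-\min Q_b]$, and $b$ and $b'$ have the same law. For the last claim, apply Lemma~\ref{lem:two}(b) and note that $\E_{f'}\|f-f'\|^2\ge V_c$ for every fixed $(b,\theta)$.
\end{proof}

By a \emph{ReLU classifier} we mean one with scalar output, $\lambda_0=0$ and $\sigma(z)=\max(z,\alpha z)$, where $0\le\alpha\le1$. The third lemma is the standard product-of-norms bound \cite{neyshabur}, together with its equality case.

\begin{lemma}\label{lem:relu}
For a ReLU classifier, let $\rho=\frac1D\sum_l\|W_l\|^2$, $\Lambda=\rho^{D/2}$ and $v=(W_D\cdots W_1)^\top$.
\begin{enumerate}
\item[(a)] $|C_\theta(p)-C_\theta(q)|\le\Lambda\|p-q\|$. If equality holds and $\Lambda>0$, then
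$p-q=\Lambda^{-2}(C_\theta(p)-C_\theta(q))\,v$.
\item[(b)] Any outputs $y,y'$ at points $p\ne q$ can be realized with $\Lambda=|y-y'|/\|p-q\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The activation is $1$-Lipschitz, and $\prod_l\|W_l\|\le\Lambda$ by the AM--GM inequality. This gives the bound. Suppose that equality holds with $\Lambda>0$ and $p\neq q$. Then no activation shortens any coordinate of $z_l(p)-z_l(q)$. As $\sigma$ is nondecreasing, it leaves this difference unchanged. Thus $C_\theta(p)-C_\theta(q)=v^\top(p-q)$ with $\|v\|\le\Lambda$, and the equality case of the Cauchy--Schwarz inequality proves (a).

For (b), use one unit per layer, with weights of equal norms and the first one parallel to $p-q$. Choose the hidden biases so that both points have positive pre-activations. The last sign and the last bias then match the outputs.
\end{proof}

The following conditions are used. The first two remain in force for the rest of the paper, and the third only in this section.

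\medskip
\textbf{(C1)} Every feature can be chosen freely from a set $\F\subseteq\R^d$, which is arbitrary.

\textbf{(C2)} $\sigma$ is continuous and non-constant. Each $L(\cdot,t_c)$ is differentiable and non-constant.

\textbf{(C3)} Each batch has one sample per class, that is, $k=1$.
\medskip

Condition (C1) is the unconstrained features model \cite{mixon,fang}. It makes precise the representation ability that is invoked in \cite{sato19}.

We call class $c$ \emph{active} if, with positive probability over $(b,\theta)$, the loss of each member of $b$ is differentiable in its $z_1$ and this gradient is nonzero for some class-$c$ member. In other words, the class sends a nonzero error signal to the first layer of some weak classifier.

\begin{theorem}\label{thm:main}
Assume (C1)--(C3), and let $\phi$ be copy-stable.
\begin{enumerate}
\item[(i)] With exact weak classifiers, $V_c=0$ for every active class $c$.
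\item[(ii)] With $K=2$ and exact ReLU classifiers that are non-constant with positive probability, the two classes form two distinct points.
\item[(iii)] With Gibbs weak classifiers, $V_c=0$ for every class $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix samples $i,j$ of class $c$. Let $U(f,f')$ be the expectation of $\ell_c(\theta,f')$ given that the class-$c$ member of the batch is $f$. This function does not depend on the list of class-$c$ features. Write $U_{ij}=U(f_i,f_j)$ and
\[
\Gamma=U_{ij}+U_{ji}-U_{ii}-U_{jj}.
\]

\emph{Step 1: copy-stability gives $\Gamma\le0$.}
Let $\mu$ be the empirical distribution of the class-$c$ features. A batch has exactly one class-$c$ member, so the losses of the other classes are linear in $\mu$. Thus
\[
J=\pi_c\iint U(f,f')\,d\mu(f)\,d\mu(f')+(\text{a linear function of }\mu).
\]
The two copies change $\mu$ by $\pm(\delta_{f_j}-\delta_{f_i})/n_c$. All first-order terms cancel when we add the two changes of $J$, and we obtain the exchange identity
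\begin{equation}
J(\phi^{i\leftarrow j})+J(\phi^{j\leftarrow i})-2J(\phi)=-\frac{2\pi_c}{n_c^2}\,\Gamma.\label{eq:ex1}
\end{equation}
Next, $J_i(\phi)=\frac1{n_c}\sum_mU_{mi}$, where $m$ runs over class $c$. It follows that
$J_i(\phi^{i\leftarrow j})=J_j(\phi)+(U_{jj}-U_{ij})/n_c$. Adding the same formula with $i$ and $j$ exchanged gives
\begin{equation}
\bigl[J_i(\phi^{i\leftarrow j})-J_i(\phi)\bigr]+\bigl[J_j(\phi^{j\leftarrow i})-J_j(\phi)\bigr]=-\frac{\Gamma}{n_c}.\label{eq:ex2}
\end{equation}
So each of \eqref{eq:s1} and \eqref{eq:s2} implies $\Gamma\le0$.

\emph{Step 2: $\Gamma$ is an average of nonnegative terms.}
Fix one member from every other class, and complete them to batches $b$ and $b'$ with $f_i$ and $f_j$. Then $Q_{b'}-Q_b=\ell_c(\cdot,f_j)-\ell_c(\cdot,f_i)$. Hence $\Gamma$ is the average, over the finitely many choices of the other members, of
\[
\gamma(b,b')=\E_{P_b}[Q_{b'}-Q_b]+\E_{P_{b'}}[Q_b-Q_{b'}].
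\]
For exact classifiers,
\[
\gamma(b,b')=\E_{P_b}[Q_{b'}-\min Q_{b'}]+\E_{P_{b'}}[Q_b-\min Q_b]\ge0 .
\]
For Gibbs classifiers, $Q_{b'}-Q_b$ equals $\tau\log(dP_b/dP_{b'})$ up to a constant. As in the calculation of \cite{aminian}, this gives
\[
\gamma(b,b')=\tau\,\mathrm{KL}(P_b\|P_{b'})+\tau\,\mathrm{KL}(P_{b'}\|P_b)\ge0 .
\]
By Step 1, every $\gamma(b,b')$ is zero. Since $c,i,j$ were arbitrary, the following holds for any two batches $b,b'$ that differ in one member. In the exact case, $P_b$-almost every $\theta$ minimizes $Q_{b'}$. In the Gibbs case, $P_b=P_{b'}$.

\emph{Step 3: proof of (i).}
There are finitely many batches. We can therefore choose $(b,\theta)$ as in the definition of an active class such that $\theta$ minimizes $Q_{b'}$ for every replacement $f'$ of the class-$c$ member $f$. Lemma~\ref{lem:two}(a) with $l=1$ gives $f'=f$ for every class-$c$ feature $f'$.

\emph{Step 4: proof of (ii).}
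Choose a batch $b=(p,q)$ and a non-constant $\theta$ that minimizes $Q_b$ and every $Q_{b'}$ with one member replaced. The loss is differentiable in $z_D$. Let $g_1,g_2$ be its derivatives for the two members. Stationarity in $\beta_D$ and $W_D$ reads
\[
g_1+g_2=0,\qquad 2\lambda W_D=-g_1\bigl(h_{D-1}(p)-h_{D-1}(q)\bigr)^\top .
\]
Since $W_D\ne0$, we have $g_1,g_2\ne0$ and $p\ne q$. Let $p'$ be any feature of the first class. The same argument gives $p'\ne q$, and Lemma~\ref{lem:two}(a) with $l=D$ gives $C_\theta(p')=C_\theta(p)$.

Now $\theta$ minimizes $R=\lambda D\Lambda^{2/D}$ among classifiers with the same outputs at $p$ and $q$. By Lemma~\ref{lem:relu}(b), equality holds in Lemma~\ref{lem:relu}(a) for $(p,q)$. Likewise it holds for $(p',q)$. Hence $p-q=p'-q$. The second class is treated in the same way.

\emph{Step 5: proof of (iii).}
The densities are continuous, so $P_b=P_{b'}$ means that $\ell_c(\theta,f_j)-\ell_c(\theta,f_i)$ is constant in $\theta$. Taking $W_1=0$ shows that the constant is zero. Suppose $f_i\ne f_j$. An affine layer can send two distinct inputs to any prescribed pair of vectors. As $\sigma$ is non-constant, the two hidden vectors can be kept distinct in every layer. So the outputs at $f_i$ and $f_j$ can be any pair. Then $L(\cdot,t_c)$ is constant, contrary to (C2).
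\end{proof}

The theorem covers unequal class sizes and non-convex losses. For Gibbs classifiers it shows that the copy-stable lists are exactly the point-like ones. Only finitely many lists can be reached by copying, so in that case every list leads to a point-like one through copies that each strictly lower $J$.

Activity has a simple sufficient condition when $\sigma$ is differentiable and $\lambda_0=0$. Let $f^c$ be the class-$c$ member of the batch and $g_c$ its gradient in $z_1$. Stationarity gives
\begin{equation}
\textstyle\sum_cg_c=0,\qquad 2\lambda W_1=-\sum_cg_c(f^c)^\top.\label{eq:kkt}
\end{equation}
If some $g_c$ is zero, then $W_1$ has rank at most $K-2$. So all classes are active if rank $K-1$ occurs with positive probability. For two classes this asks only that the weak classifiers are not almost surely constant. Parts (i) and (ii) therefore answer the multi-layered question of \cite{sato19} for all differentiable and all (leaky) ReLU activations.

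Separation of the classes is assumed in \cite{sato19}, and here it follows from a small loss. If samples $i,j$ of classes $c\ne c'$ share a feature, then $J_i+J_j\ge\inf_y[L(y,t_c)+L(y,t_{c'})]$. For cross entropy the right side is $2\log2$.

We next allow features that are only nearly optimal. The bounds do not involve $n$ or $d$ explicitly, and the infimum need not be attained. Part (b) needs neither activity nor a differentiable activation.

\begin{proposition}\label{prop:approx}
Assume (C1)--(C3) and exact weak classifiers, and let $\phi$ be any list.
\begin{enumerate}
\item[(a)] If the assumptions of Lemma~\ref{lem:two}(b) hold almost surely at $\phi$, then
\[
\textstyle\sum_c\pi_cG_cV_c\le(4\lambda+2HK\Delta^2)\,\bigl(J(\phi)-\inf J\bigr).
\]
\item[(b)] Let $\F=\R^d$, and let $J$ be invariant under a common translation of the features. (This holds if $\lambda_0=0$ and ties are broken consistently with translations.) For $\zeta>0$ put $J^\zeta=J+\frac\zeta n\sum_i\|f_i\|^2$. Then
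\[
\textstyle\zeta\sum_c\pi_c^2V_c\le J^\zeta(\phi)-\inf J^\zeta .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For a batch $b=(f^1,\dots,f^K)$, let $\phi^b$ give the feature $f^c$ to all of class $c$. Then $\Theta_{\phi^b}=P_b$. Hence $J(\phi)-\E_bJ(\phi^b)$ is the sum of the gaps \eqref{eq:gap}, weighted by $\pi_c$. Since $J(\phi^b)\ge\inf J$, Lemma~\ref{lem:gap} proves (a).

The penalty of $\phi^b$ has expectation equal to the penalty of $\phi$. So $J^\zeta(\phi)\ge\E_bJ^\zeta(\phi^b)$ by \eqref{eq:gap}. Translating $\phi^b$ to have mean zero lowers $J^\zeta$ by $\zeta\|\sum_c\pi_cf^c\|^2$. The $f^c$ are independent, so this decrease has expectation at least $\zeta\sum_c\pi_c^2V_c$.
\end{proof}

\section{Properties for General Batch Sizes}

The experiments in \cite{sato19} use several samples per class, and they optimize by frozen gradients. We now drop (C3) and examine both points. Weak classifiers are exact throughout this section.

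\subsection{Convergence of the Approximate Minimization}\label{sec:alg}

\textbf{Motivation.} Theorem~\ref{thm:main} describes optimal features, but does not say that training finds them. Let $\F$ be closed and convex, with Euclidean projection $\Pi$. Applied to free features in $\F$, step $T$ of Algorithm~1 of \cite{sato19} draws one $\theta\sim\Theta_\phi$ and sets
\begin{equation}
f_i\leftarrow\Pi\bigl(f_i-\eta_T\,\omega_i\nabla_f\ell_c(\theta,f_i)\bigr)\label{eq:alg}
\end{equation}
for each sample $i$, where $c$ is its class. If all samples are updated, then $\omega_i=1$. With a minibatch, $\omega_i$ is the multiplicity of $i$ in an independent uniform minibatch, scaled to have mean one.

\begin{theorem}\label{thm:alg}
Let $D=1$ and $\lambda_0=0$, and let $K\geq2$ and $k\geq1$ be arbitrary. Let $L$ be softmax cross entropy, or squared error with affinely independent targets. For every $\Delta>0$ there are $a,M>0$, depending only on $\Delta$, $\lambda$, $K$, the loss and the targets, with the following properties. Fix a class $c$ and put $r=\min(d,n_c)$.
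\begin{enumerate}
\item[(a)] If $\phi$ has diameter at most $\Delta$, and $f,f'$ are independent draws from class $c$, then
\[
\E\bigl\langle\nabla_f\Psi_c(f;\phi)-\nabla_f\Psi_c(f';\phi),\,f-f'\bigr\rangle\ge\frac{2a}{rk}V_c^2 .
\]
\item[(b)] Let $\F$ be closed and convex with diameter at most $\Delta$. Run \eqref{eq:alg} from any list, with $\omega_i=1$ and a constant step $0<\eta\le1/M$. Then $V_c$ never increases, and after $T$ steps
\[
\E V_c\le\frac{rk}{a\eta T}.
\]
\item[(c)] For the same $\F$, run \eqref{eq:alg} from any list with minibatches and positive steps satisfying $\sum\eta_T=\infty$ and $\sum\eta_T^2<\infty$. Then $V_c\to0$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $C_\theta(f)=Wf+\beta$. In Steps 1--4, constants depend only on the quantities listed in the theorem.

\emph{Step 1: uniform bounds.}
A weak classifier satisfies $Q_b(\theta)\le Q_0:=\sum_cL(0,t_c)$. So $\|W\|^2\le Q_0/\lambda$, and every class has a batch member with loss at most $Q_0$. Outputs on the convex hull of the features differ from one another by at most $\Delta\sqrt{Q_0/\lambda}$. For squared error, they therefore lie in a fixed ball $Y$.

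For cross entropy, minimality gives $\one^\top W=0$, and we may take $\one^\top\beta=0$ without changing any loss. A class-$c$ loss of at most $Q_0$ gives $y_{c'}-y_c\le Q_0$ for all $c'$. Using this for every $c$, we see that the outputs lie in a fixed ball $Y$ of $\one^\perp$.

In both cases the losses are $B$-Lipschitz and $\nu$-strongly convex on $Y$, for constants $B,\nu>0$. Their gradients are $2$-Lipschitz everywhere. Thus Lemma~\ref{lem:gap} applies with $H=2$.

\emph{Step 2: $G_c\ge G$ for a constant $G>0$.}
For cross entropy this holds because the gradient has no zero on the compact set $Y$.

For squared error, fix a batch. Let the columns of $E$ be the class averages of the residuals $C_\theta(f)-t_c$ in the batch. Let the columns of $X$ and $Z$ be the class means in the batch and the targets, each centered by subtracting their average. Let $S$ be the sum of the within-class covariance matrices in the batch. Stationarity in $\beta$ gives $E\one=0$, and hence $E=WX-Z$. Stationarity in $W$ gives $W(\lambda I+S)=-EX^\top$. Therefore
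\[
E=-ZN^{-1},\qquad N=I+X^\top(\lambda I+S)^{-1}X .
\]
The symmetric matrix $N$ preserves $\one^\perp$, and its eigenvalues lie in $[1,1+K\Delta^2/\lambda]$. By affine independence, $Z$ is injective on $\one^\perp$. Column $c$ of $E$ equals $E(\mathbf e_c-\one/K)$, so its norm is bounded below by a positive constant. The class-$c$ members are exchangeable, and Jensen's inequality gives the claim.

\emph{Step 3: proof of (a).}
Let $\bar f$ and $\Sigma$ be the mean and covariance of class $c$. Let $\bar f_b$ be its mean in the batch, and put $\mathcal E=\E\|W\Sigma^{1/2}\|^2$. By smoothness,
\[
\E_{f'}\ell_c(\theta,f')\le\ell_c(\theta,\bar f)+\|W\Sigma^{1/2}\|^2 .
\]
By convexity, the average loss of the class-$c$ members is at least $\ell_c(\theta,\bar f_b)$. We can write $\bar f_b-\bar f=\Sigma^{1/2}\xi$ with $\E\|\xi\|^2=\operatorname{rank}(\Sigma)/k\le r/k$. Lemma~\ref{lem:gap} and the Cauchy--Schwarz inequality now give
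\[
\frac{GV_c}{kA}\le\mathcal E+B\,\E\|W\Sigma^{1/2}\xi\|\le\mathcal E+B\sqrt{\mathcal Er/k}.
\]
One of the last two terms is at least half of the left side. Since $V_c\le\Delta^2$ and $r\ge1$,
\[
\mathcal E\ge\frac{a'V_c^2}{rk},\qquad a'=\min\Bigl\{\frac{G}{2A\Delta^2},\frac{G^2}{4A^2B^2}\Bigr\}.
\]
For class-$c$ features $f,f'$, strong convexity gives
\[
I_\theta(f,f'):=\langle\nabla_f\ell_c(\theta,f)-\nabla_f\ell_c(\theta,f'),f-f'\rangle\ge\nu\|W(f-f')\|^2 .
\]
For independent $\theta,f,f'$, the right side has expectation $2\nu\mathcal E$. This proves (a) with $a=\nu a'$.

\emph{Step 4: proof of (b).}
The function $\ell_c(\theta,\cdot)$ is convex, and its gradient is $M$-Lipschitz for $M=2Q_0/\lambda$. Such a function satisfies
$\|\nabla_f\ell_c(\theta,f)-\nabla_f\ell_c(\theta,f')\|^2\le MI_\theta(f,f')$ \cite[Theorem~2.1.5]{nesterov}. As $\Pi$ is $1$-Lipschitz and $\eta M\le1$, the updated features satisfy
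\[
\|f_i^+-f_j^+\|^2\le\|f_i-f_j\|^2-\eta I_\theta(f_i,f_j).
\]
Since $V_c=\frac12\E\|f-f'\|^2$, the variance never increases, and (a) gives
$\E[V_c^+\mid\phi]\le V_c-\eta aV_c^2/(rk)$. Let $v_T$ be the expected variance after $T$ steps. By Jensen's inequality, $v_{T+1}\le v_T-\eta av_T^2/(rk)$. Hence $1/v_{T+1}\ge1/v_T+\eta a/(rk)$ as long as $v_{T+1}>0$, and (b) follows.

\emph{Step 5: proof of (c).}
We use the argument of Robbins and Siegmund \cite{robbins}. The gradients and the $\omega_i$ are bounded. Expanding the squared distances gives, for some $B'$ independent of $T$,
\[
\E[V_c^+\mid\text{past}]\le V_c-2\eta_TaV_c^2/(rk)+B'\eta_T^2 .
\]
Thus $V_c(T)+B'\sum_{s\ge T}\eta_s^2$ is a nonnegative supermartingale, and $V_c(T)$ converges almost surely. Summing expectations shows that $\sum_T\eta_TV_c(T)^2$ is almost surely finite. Since $\sum\eta_T=\infty$, the limit is zero.
\end{proof}

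\textbf{Relation to the earlier proposition.} The proof in \cite{sato19} starts from \eqref{eq:frozen}. Under that condition the left side of (a) vanishes, so $V_c=0$. Part (a) thus extends their collapse statement to all $K$, all $k$ and cross entropy.

The quantitative form matters even in their setting. Once the features are point-like, \eqref{eq:frozen} says that $W^\top g_c=0$ for every $c$. Then \eqref{eq:kkt} gives $W=0$, which for two classes and squared error means that the two points coincide. So for $\lambda>0$ the frozen gradients never all vanish at separated classes. Parts (b) and (c) do not require them to.

\textbf{Role of the weak classifiers.} The bound in (b) is best for small $k$, and the random batches are essential. Take squared error, $\F=[-1,1]^2$, and the four features $(t,\pm\frac12)$ with targets $t=\pm1$. The classifier fitted to all four samples ignores the second coordinate. With that classifier, \eqref{eq:alg} never moves the features.

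\textbf{Role of linearity.} With a hidden layer, frozen gradients no longer suffice. This is why Theorem~\ref{thm:main} lets $\Theta_\phi$ respond to a change of the features.

\begin{proposition}\label{prop:frozen}
There is an example with $K=2$, $k=1$, squared error, a compact convex $\F$ and one smooth nondecreasing hidden unit, in which the classes are linearly separable and not point-like, every $f_i$ minimizes $\Psi_c(\cdot\,;\phi)$ on $\F$, and \eqref{eq:alg} leaves $\phi$ fixed.
\end{proposition}
\begin{proof}
Let $\F$ be the convex hull of the unit vectors $\mathbf e_1,\dots,\mathbf e_4$. Place the class $t=1$ at $\mathbf e_1,\mathbf e_2$ and the class $t=-1$ at $\mathbf e_3,\mathbf e_4$. Let $\chi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,3]$ and to $1$ on $[4,\infty)$. Take $\sigma=\chi/10$, $\lambda=1/100$ and $\lambda_0=0$.

Consider a batch $(\mathbf e_i,\mathbf e_j)$ with hidden pre-activations $z,z'$, and put $\delta=\chi(z)-\chi(z')$. The cheapest first layer is $W_1=w(\mathbf e_i-\mathbf e_j)^\top$, with $w=(z-z')/2$ and $\beta_1=(z+z')/2$. The best last layer gives the outputs $\pm\delta^2/(2+\delta^2)$. With these choices,
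\[
Q_b=\frac4{2+\delta^2}+\frac{(z-z')^2}{200}.
\]
This is less than $1$ at $(4,-4)$ and at least $4/3$ when $|\delta|\le1$. It is unchanged when both signs are reversed, and it does not increase when $z,z'$ are clipped to $[-4,4]$. So it has a minimizer with $3<z\le4$ and $-4\le z'<-3$. We use this minimizer for all four batches. Then $0<w\le4$ and $|\beta_1|<\frac12$.

On $\F$ the pre-activation stays in $[z',z]$. There the loss for $t=1$ is a nonincreasing function $\psi$ of the pre-activation, and it is constant on $[-3,3]$. One of the coordinates $f(1),f(2)$ is at most $\frac12$. Hence
\[
\Psi_1(f;\phi)\ge\tfrac12\sum_{i=1,2}\psi\bigl(wf(i)+\beta_1\bigr)\ge\tfrac12\bigl(\psi(0)+\psi(z)\bigr),
\]
with equality at $\mathbf e_1$ and $\mathbf e_2$. For the batch $(\mathbf e_i,\mathbf e_j)$, the update pushes $\mathbf e_i$ along $\mathbf e_i-\mathbf e_j$, and the projection returns it to $\mathbf e_i$. The other sample of its class has zero gradient. The class $t=-1$ is treated in the same way.
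\end{proof}

\subsection{Global Minimizers with Several Samples per Class}\label{sec:batch}

\textbf{Motivation.} The exchange identity uses $k=1$. We first show that this restriction cannot be removed from Theorem~\ref{thm:main}(i). We then give two multi-layered settings in which every $k$ works.

\begin{proposition}\label{prop:sharp}
For every $k\ge2$ there is an example with two classes of equal size, a linear classifier and a strictly convex differentiable loss, in which both classes are always active, $J$ attains its minimum, and no minimizer is point-like.
\end{proposition}
\begin{proof}
Take $N$ samples per class, $t=\pm1$, $\F=[-1,3]$ and $C_\theta(f)=wf+\beta$. Put $\epsilon=N^{-2/3}$, $\lambda=2\epsilon$, $\lambda_0=0$, and
\[
L(y,t)=\psi(ty),\qquad\psi(z)=(1-z)_+^{3/2}+\epsilon e^{-z}.
\]
Both classes are active because $\psi'<0$. The function $Q_b$ is strictly convex and is coercive uniformly over the features. So its minimizer is continuous in the features, and $J$ attains its minimum.

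Suppose that the classes are points at distance $2s\le4$. The optimal bias gives both the same margin $ty=z$. If $s=0$, then $z=0$. Otherwise $z$ minimizes $\psi(z)+\epsilon z^2/s^2$. The derivative of this function is negative for $z\le0$ and at least $\epsilon(\frac12-\frac1e)>0$ for $z\ge1$. Thus $0\le z<1$, and $J>\epsilon/e$ for every point-like list.

Now put all negative samples at $-1$, one positive sample at $3$, and the others at $1$. With probability $N^{-k}\le N^{-2}$, all positive members of the batch lie at $3$. In that event all margins are nonnegative and all losses are at most $2$.

Otherwise a fraction $p\in[\frac1{2k},\frac12]$ of the batch lies at $1$. Let $u,v$ be the margins at $1$ and $-1$. The margin at $3$ is $2u+v$, and
\begin{align*}
\tfrac12Q_b&=p(1-u)_+^{3/2}+\tfrac12(1-v)_+^{3/2}+(\tfrac12-p)(1-2u-v)_+^{3/2}+\epsilon S(u,v),\\
S(u,v)&=pe^{-u}+\tfrac12e^{-v}+(\tfrac12-p)e^{-2u-v}+\tfrac14(u+v)^2 .
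\end{align*}
The function $S$ is convex, and both its partial derivatives at $(1,1)$ lie in $[\frac12,1]$. At the minimizer put $x=(1-u)_++(1-v)_+$ and $x'=(u-1)_++(v-1)_+$. Comparison with the point $(1,1)$ gives
\[
\tfrac1{2k}(x/2)^{3/2}+\tfrac\epsilon2x'\le\epsilon x .
\]
Hence $x\le32k^2\epsilon^2$ and $x'\le2x$. The loss is therefore $\epsilon/e+O(\epsilon^3)$ at $\pm1$ and $\epsilon e^{-3}+O(\epsilon^3)$ at $3$, with constants depending only on $k$. Since $\epsilon^3=N^{-2}$,
\[
J\le\epsilon/e-\tfrac12(e^{-1}-e^{-3})N^{-5/3}+O(N^{-2}).
\]
This is less than $\epsilon/e$ for large $N$.
\end{proof}

\textbf{ReLU classifiers with squared error.} If we keep the two classes and the loss of \cite{sato19}, the problem can be solved completely for every depth, width and batch size.

\begin{proposition}\label{prop:relu}
Consider ReLU classifiers, two classes of equal size, $t=\pm1$, squared error and any $k$. Let $\F$ be compact with diameter $\Delta>0$. Put $\kappa=\frac\lambda2(2/\Delta)^{2/D}$ and assume $D\kappa<1$. Let $m_*$ be the largest root of $m(1-m)=\kappa m^{2/D}$. Then $\min J=(1-m_*)^2$, and the minimizers are exactly the point-like lists whose two points are at distance $\Delta$.
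\end{proposition}
\begin{proof}
Let $\Phi(m)=(1-m)^2+D\kappa|m|^{2/D}$. Its minimizers are positive, because $\Phi(1)<1$. For $m>0$, the derivative $\Phi'(m)$ has the sign of $\kappa-m^{1-2/D}(1-m)$. On $(0,1]$ the function $m^{1-2/D}(1-m)$ either decreases strictly, or first increases and then decreases strictly. Beyond $1$ it is negative. So $m_*\in(0,1)$ is the unique minimizer of $\Phi$.

For a batch $b$ and a classifier with outputs $y$, let $\bar\ell_b$ be the average loss on $b$, and let $m$ be the average of $ty$. Then $\frac12Q_b=\bar\ell_b+\frac\lambda2D\rho$ and $\bar\ell_b\ge(1-m)^2$. Lemma~\ref{lem:relu}(a) gives $2|m|\le\Lambda\Delta$, that is, $\kappa|m|^{2/D}\le\frac\lambda2\rho$. Thus $\frac12Q_b\ge\Phi(m)$. For two points at distance $\Delta$, the value $\Phi(m_*)$ is attained by Lemma~\ref{lem:relu}(b). Every weak classifier then has $\bar\ell_b=(1-m_*)^2$, and so $J=(1-m_*)^2$.

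Now let $\theta$ minimize $Q_b$ for an arbitrary batch. Multiplying the weights by positive factors with product one, and adjusting the biases, preserves $C_\theta$. Minimality therefore forces $\|W_l\|^2=\rho$ for every $l$. Stationarity under scaling of $(W_D,\beta_D)$ gives $\frac\lambda2\rho=m-\overline{y^2}$, where the bar is the batch average. Consequently $0\le m\le1$ and
\begin{equation}
\kappa m^{2/D}\le\tfrac\lambda2\rho\le m(1-m).\label{eq:chain}
\end{equation}
It follows that $m\le m_*$ and $\bar\ell_b\ge(1-m_*)^2$. For any list, let $b,b'$ be independent batches and $\theta\sim P_b$. Since $\E\min Q_b=\E\min Q_{b'}$,
\[
J=\E\bar\ell_{b'}(\theta)=\E\bar\ell_b(\theta)+\tfrac12\E\bigl[Q_{b'}(\theta)-\min Q_{b'}\bigr]\ge(1-m_*)^2 .
\]

Suppose that equality holds. Then almost every $\theta$ minimizes every $Q_{b'}$, and so satisfies $\bar\ell_{b'}(\theta)\ge(1-m_*)^2$. As the mean of these losses is $J$, one $\theta$ has equality for all $b'$ and minimizes all $Q_{b'}$. Take any positive feature $p$ and negative feature $q$, and let $b'$ consist of $k$ copies of each. Then $m=m_*$, and both inequalities in \eqref{eq:chain} are equalities. Thus $C_\theta(p)-C_\theta(q)=2m_*=\Lambda\Delta$. By Lemma~\ref{lem:relu}(a), $\|p-q\|=\Delta$ and $p-q=2m_*\Lambda^{-2}v$. This vector is the same for all $p$ and $q$, so the list is point-like.
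\end{proof}

\textbf{Charging for the classifier norm.} Consider the objective
\[
\bar J(\phi)=\sum_c\frac1{n_c}\sum_{i\text{ in class }c}J_i(\phi)+\E_{\theta\sim\Theta_\phi}R(\theta).
\]
For equal class sizes it is $KJ+\E R$, and the added term has no frozen gradient. For $\bar J$, the reduction to one sample per class used in \cite{sukenik24} carries over.

\begin{proposition}\label{prop:reg}
For any $D$, $K$ and $k$, every minimizer of $\bar J$ has $V_c=0$ for each active class $c$.
\end{proposition}
\begin{proof}
Let $b_0$ be a batch made of one random sample per class, repeated $k$ times, and drawn independently of $\theta$. Let $\phi^{b_0}$ be the corresponding point-like list. Then $\bar J(\phi)=\E Q_{b_0}(\theta)$ and $\bar J(\phi^{b_0})=\min Q_{b_0}$. If $\phi$ is a minimizer, almost every $\theta$ must therefore minimize every $Q_{b_0}$. Each $Q_b$ is an average of $k$ such functions, so $\theta$ minimizes it too. Lemma~\ref{lem:two}(a) with $l=1$ completes the proof.
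\end{proof}

\section{Conclusion}

The point-like property of FOCA was known for a linear classifier with two classes and squared error. We proved it for multi-layered classifiers, any number of classes and general losses, under stability against copying a feature. One sample per class is the largest batch size for which this general statement holds. Every batch size works for two-class ReLU classifiers with squared error, and also when the classifier norm is added to the objective. For linear classifiers, the iteration itself removes the within-class variance from every initialization.

The results concern training features that can be chosen freely, and they do not cover weak classifiers obtained by early stopping. The convergence theorem does not control the distance between classes. We also leave open exact ReLU networks with three or more classes and no feature penalty, when every weak classifier has a batch member at a kink of the activation.

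\end{document}
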